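\documentclass[3p,authoryear,times]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\SA}{\mathbb{S}_{\mathcal{A}}}
\newcommand{\1}{\mathds{1}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Bin}{Bin}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{A short proof of the uniform concentration bounds for rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

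\begin{abstract}
The Vapnik--Chervonenkis type inequalities of Lhaut, Sabourin and Segers for classes of rare events are all deduced
from a single inequality. Its proof is elementary and requires neither a conditional sample nor a truncation of the
number of rare observations. The inequality holds for every sample size and has smaller constants.
\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Consider independent random vectors $X_1,\ldots,X_n$ in $\R^d$, each with law $\mu$, and their empirical measure
$\mu_n := n^{-1}\sum_{i=1}^n \delta_{X_i}$. For a non-empty class $\A$ of Borel sets, the \emph{shattering
coefficient} $\SA(k)$ is the maximum, over $x_1,\ldots,x_k\in\R^d$, of the number of distinct patterns
$(\1_A(x_1),\ldots,\1_A(x_k))$ with $A\in\A$. By convention, $\SA(0):=1$ and $\SA(x):=\SA(\lfloor x\rfloor)$ for real
$x\ge0$. The inequality of \citet{VC1971} (VC) bounds the maximal deviation $\sup_{A\in\A}|\mu_n(A)-\mu(A)|$ in terms
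of $\SA(2n)$.

Throughout this note, $\A$ is a class of \emph{rare events}: a Borel set $\bA$ is given, with
\begin{equation}
\label{eq:rare}
  A\subseteq\bA \quad\text{for all } A\in\A, \qquad p:=\mu(\bA).
\end{equation}
Only about $np$ observations fall in $\bA$, and a good bound should measure the complexity of $\A$ at that size.
\citet{Goix2015} obtained a VC inequality for this setting, up to an unspecified constant. Explicit constants are due
to \citet{LSS2022}. According to their Theorem~3.1, if $\delta\in(0,1)$ and $np\ge4\log(4/\delta)$, then with
probability at least $1-\delta$,
\begin{equation}
\label{eq:LSS1}
  \sup_{A\in\A}|\mu_n(A)-\mu(A)|
  \le \frac{2}{3n}\log(4/\delta)
  +\sqrt{\frac pn}\left(\sqrt{2\log(4/\delta)}+2\sqrt{\log(8/\delta)+\log\SA(4np)}+1\right).
\end{equation}
They prove two variants by separate arguments; both are recalled in Section~\ref{sec:comparison}. The variant for
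classes of finite VC dimension is presented in the survey of \citet[Section~3.1]{CS2026} as apparently the best bound
known.

All three proofs pass, by conditioning, to an auxiliary sample of random size drawn from $\mu(\,\cdot\mid\bA)$. Two of
them also need a tail symmetrization lemma with a tuned parameter and a truncation of the random size. The third relies
on the variance form of the bounded differences inequality \citep[Theorem~3.8]{McDiarmid1998}, as applied by
\citet{Goix2015}, and on the VC inequality for the mean.

Our purpose is to replace these proofs by one short argument. It shows that, with no condition on $np$ and with
probability at least $1-\delta$,
\begin{equation}
\label{eq:preview}
  \sup_{A\in\A}|\mu_n(A)-\mu(A)|
  \le \frac{1}{3n}\log(1/\delta)
  +\sqrt{\frac pn}\left(\sqrt{2\log(1/\delta)}+\sqrt{(1+p)\log\big(4\SA(4np)\big)}+\frac12\right).
\end{equation}
This improves \eqref{eq:LSS1} term by term, and the same argument gives the two variants.

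Two observations make this possible. First, points outside $\bA$ produce no new patterns and no variance, so that the
textbook symmetrization can be run on the original sample. Second, one more point at most doubles the number of
patterns, so that the logarithm of the shattering coefficient at a random size can be averaged without truncation
(Section~\ref{sec:shatter}). We then bound the distance from the maximal deviation to its mean
(Section~\ref{sec:concentration}) and the mean itself (Section~\ref{sec:mean}), and we recover the earlier bounds in
Section~\ref{sec:comparison}. Beyond basic probability, the only result quoted is Sauer's lemma, and it serves only for
the variant stated in terms of the VC dimension.

The remaining ingredients are known. Treating the mean and the fluctuations separately is the plan of \citet{Goix2015}
and of \citet[Section~4]{LSS2022}. Section~\ref{sec:concentration} is the martingale method of \citet{Yurinskii1974}
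and \citet{PS1986} for norms of sums, written out for indicators. Section~\ref{sec:mean} follows the classical proof of
the VC inequality for the mean \citep[Theorem~1.9]{Lugosi2002}. As in \citet[Lemma~6.4]{Massart2007} and
\citet[Theorem~3]{Baraud2016}, the logarithm of the number of patterns is kept under the expectation. In related work,
\citet{Portier2026} replaces tail symmetrization by Jensen's inequality to sharpen the relative deviation inequality of
\citet{AST1993}; his bounds involve $\SA(2n)$ rather than the effective sample size.

\begin{remark}[Standing assumptions]
Like \citet[Remark~1.1]{LSS2022}, we suppose that $\A$ is pointwise measurable: each $\1_A$ is the pointwise limit of
a sequence of indicators from a fixed countable subclass. Passing to that subclass leaves the maximal deviation
unchanged and does not increase $\SA$, so we take $\A$ countable. We also take $p>0$, since otherwise the maximal
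deviation vanishes almost surely.
\end{remark}

\section{The shattering coefficient for rare events}
\label{sec:shatter}

The complexity of $\A$ will enter only through the number
\begin{equation}
\label{eq:H}
  H:=\E\big[\log\big(2\SA(N)\big)\big], \qquad N\sim\Bin(2n,p).
\end{equation}
Write $V_\A:=\sup\{k\ge0:\SA(k)=2^k\}$ for the VC dimension, the supremum being over integers. If it is finite, the
lemma of \citet{Sauer1972} gives $\SA(k)\le(k+1)^{V_\A}$ for all integers $k\ge0$.

\begin{lemma}[Averaging the shattering coefficient]
\label{lem:H}
We have $H\le\log\big(4\SA(4np)\big)$. If $V_\A<\infty$, we also have $H\le\log2+V_\A\log(2np+1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
A pattern on $j$ points has one or two extensions to a further point, so $\SA(j)\le\SA(j+1)\le2\SA(j)$. Put
$k:=\lfloor4np\rfloor$. Since $\max(j,0)\le2^{j-1}$ for every integer $j$,
\[
  \log_2\SA(N)-\log_2\SA(k)\le\max(N-k,0)\le2^{N-k-1}.
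\]
The right-hand side has expectation at most $1$, because $\E[2^N]=(1+p)^{2n}\le\e^{2np}\le2^{4np}\le2^{k+1}$. This is
the first bound. The second follows from Sauer's lemma and $\E[\log(N+1)]\le\log(2np+1)$.
\end{proof}

\section{Controlling the fluctuations of the maximal deviation}
\label{sec:concentration}

It is convenient to work with counts instead of frequencies, so we set
\[
  Z:=n\sup_{A\in\A}|\mu_n(A)-\mu(A)|=\sup_{A\in\A}\bigg|\sum_{j=1}^n\1_A(X_j)-n\mu(A)\bigg|.
\]
Deleting an observation changes $Z$ by at most one, and not at all if the observation lies outside $\bA$. This is all
that the usual proof of Bernstein's inequality needs.

\begin{proposition}
\label{prop:concentration}
Assume \eqref{eq:rare}, let $\delta\in(0,1)$ and put $L:=\log(1/\delta)$. With probability at least $1-\delta$,
\[
  Z\le\E[Z]+\sqrt{2npL}+L/3.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:concentration}]
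Let $\E_i$ denote expectation given $X_1,\ldots,X_i$, with $\E_0=\E$, and define
\[
  Z_i:=\sup_{A\in\A}\bigg|\sum_{j\ne i}\1_A(X_j)-n\mu(A)\bigg|, \qquad D_i:=\E_i[Z-Z_i].
\]
By \eqref{eq:rare}, $|Z-Z_i|\le\1_\bA(X_i)$, and hence $|D_i|\le\1_\bA(X_i)$. As $Z_i$ does not involve $X_i$, we have
$\E_i[Z_i]=\E_{i-1}[Z_i]$, so the martingale increment $\Delta_i:=\E_i[Z]-\E_{i-1}[Z]$ equals $D_i-\E_{i-1}[D_i]$. For
$0<\lambda<3$, the inequalities $\log x\le x-1$ and $r!\ge2\cdot3^{r-2}$ give
\[
  \log\E_{i-1}\big[\e^{\lambda\Delta_i}\big]
  \le\E_{i-1}\big[\e^{\lambda D_i}-1-\lambda D_i\big]
  \le p\sum_{r\ge2}\frac{\lambda^r}{r!}
  \le\frac{p\lambda^2}{2(1-\lambda/3)}.
\]
Since $Z-\E[Z]=\sum_{i=1}^n\Delta_i$, applying this for $i=n,\ldots,1$ yields
$\log\E[\e^{\lambda(Z-\E[Z])}]\le np\lambda^2/(2(1-\lambda/3))$. By Markov's inequality, with probability at least
$1-\delta$,
\[
  Z-\E[Z]\le\frac L\lambda+\frac{np}{2(1/\lambda-1/3)}.
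\]
Choose $1/\lambda=1/3+\sqrt{np/(2L)}$.
\end{proof}

\section{Bounding the expected maximal deviation}
\label{sec:mean}

We code each set by signs, as is customary in binary classification, but we do so only inside $\bA$.

\begin{proposition}
\label{prop:mean}
Assume \eqref{eq:rare} and let $H$ be given by \eqref{eq:H}. Then
\[
  \E[Z]\le\sqrt{np(1+p)H}+\tfrac12\sqrt{np}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Put $g_A:=\1_A-\1_{\bA\setminus A}$, so that $2\,\1_A=g_A+\1_\bA$ and $|g_A|=\1_\bA$. The sum $\sum_i\1_\bA(X_i)$ has
variance at most $np$, and therefore mean absolute deviation at most $\sqrt{np}$. By the triangle inequality,
\[
  2\E[Z]\le\sqrt{np}+\E\bigg[\sup_{A\in\A}\bigg|\sum_{i=1}^n\big(g_A(X_i)-\E[g_A(X_i)]\big)\bigg|\bigg].
\]
Let $X_1',\ldots,X_n'$ be an independent copy of the sample, and let $\sigma_1,\ldots,\sigma_n$ be independent uniform
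signs, independent of both samples. By Jensen's inequality, replacing $\E[g_A(X_i)]$ by $g_A(X_i')$ can only increase
the expected supremum. Exchanging $X_i$ and $X_i'$ whenever $\sigma_i=-1$ preserves the joint law of the two samples.
Thus
\begin{equation}
\label{eq:sym}
  2\E[Z]\le\sqrt{np}+\E[R], \qquad
  R:=\sup_{A\in\A}\bigg|\sum_{i=1}^n\sigma_i\big(g_A(X_i)-g_A(X_i')\big)\bigg|.
\end{equation}

Let $w_i:=\1_\bA(X_i)+\1_\bA(X_i')$. Then $\E[w_i^2]=2p(1+p)$, and $N:=\sum_iw_i\sim\Bin(2n,p)$ counts the points of
the two samples that lie in $\bA$. The vector $(g_A(X_i)-g_A(X_i'))_{i\le n}$ is determined by the pattern of $A$ on
these $N$ points. Such vectors and their opposites therefore form a set $T$ with at most $2\SA(N)$ elements. Each
$v\in T$ satisfies $|v_i|\le w_i$, and $R=\max_{v\in T}\sum_i\sigma_iv_i$. Write $\E_\sigma$ for expectation over the
signs alone. For $\lambda>0$, Jensen's inequality and $\cosh x\le\e^{x^2/2}$ give
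\[
  \e^{\lambda\E_\sigma[R]}\le\E_\sigma\big[\e^{\lambda R}\big]
  \le\sum_{v\in T}\prod_{i=1}^n\cosh(\lambda v_i)
  \le2\SA(N)\exp\bigg(\frac{\lambda^2}{2}\sum_{i=1}^nw_i^2\bigg).
\]
Taking logarithms and then expectations, we obtain $\lambda\E[R]\le H+\lambda^2np(1+p)$. With
$\lambda^2=H/(np(1+p))$, this reads $\E[R]\le2\sqrt{np(1+p)H}$, which we insert in \eqref{eq:sym}.
\end{proof}

Substituting Proposition~\ref{prop:mean} into Proposition~\ref{prop:concentration} and dividing by $n$ proves the
following inequality. The final assertion, which contains \eqref{eq:preview}, is Lemma~\ref{lem:H}.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:rare} and let $H$ be given by \eqref{eq:H}. For every $n\ge1$ and every $\delta\in(0,1)$, with
probability at least $1-\delta$,
\begin{equation}
\label{eq:main}
  \sup_{A\in\A}|\mu_n(A)-\mu(A)|
  \le\frac{1}{3n}\log(1/\delta)+\sqrt{\frac pn}\left(\sqrt{2\log(1/\delta)}+\sqrt{(1+p)H}+\frac12\right).
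\end{equation}
Here $H$ may be replaced by $\log\big(4\SA(4np)\big)$ or, if $V_\A<\infty$, by $\log2+V_\A\log(2np+1)$.
\end{theorem}

\section{Comparison with the earlier bounds}
\label{sec:comparison}

It remains to check that \eqref{eq:main} contains the three main results of \citet{LSS2022}. We add their Theorem~B.1,
which they derive from the relative deviation inequality of \citet{AST1993} and use as a benchmark. The labels in the
list below are theirs.

\begin{corollary}[\citealp{LSS2022}]
\label{cor:LSS}
Assume \eqref{eq:rare} and let $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item Theorem~3.1: inequality \eqref{eq:LSS1}, even without the condition $np\ge4\log(4/\delta)$.
\item Theorem~3.2: if $np\ge2\log(8/\delta)$,
\begin{equation}
\label{eq:LSS2}
  \sup_{A\in\A}|\mu_n(A)-\mu(A)|\le\sqrt{\frac{2p}{n}}\left(2\sqrt{\log(8/\delta)+\log\SA(8np)}+1\right).
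\end{equation}
\item Corollary~4.4: if $V_\A<\infty$,
\begin{equation}
\label{eq:LSS3}
  \sup_{A\in\A}|\mu_n(A)-\mu(A)|\le\frac{2}{3n}\log(1/\delta)
  +\sqrt{\frac{2p}{n}}\left(\sqrt{2\log(1/\delta)}+\sqrt{\log2+V_\A\log(2np+1)}+\frac{\sqrt2}{2}\right).
\end{equation}
\item Theorem~B.1: if $np\ge(8/3)\log(3/\delta)$,
\begin{equation}
\label{eq:LSS4}
  \sup_{A\in\A}|\mu_n(A)-\mu(A)|\le2\sqrt{\frac{2p}{n}\big[\log(12/\delta)+\log\SA(2n)\big]}.
\end{equation}
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:LSS}]
Since $1+p\le2$, the two replacements for $H$ in Theorem~\ref{thm:main} give bounds that are smaller, term by term,
than \eqref{eq:LSS1} and \eqref{eq:LSS3} respectively.

In the other two cases, $L:=\log(1/\delta)$ satisfies $np\ge2L$, so that $L/(3n)\le\frac16\sqrt{2pL/n}$. Also,
$H\ge\log2>1/2$, so that $\frac12\le\frac12\sqrt{2H}$. The right-hand side of \eqref{eq:main} is thus at most
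\[
  \sqrt{\frac{2p}{n}}\left(\frac76\sqrt L+\frac32\sqrt H\right)\le2\sqrt{\frac{2p}{n}(L+H)},
\]
by the Cauchy--Schwarz inequality and $(7/6)^2+(3/2)^2<4$. Now \eqref{eq:LSS2} follows from
$H\le\log\big(4\SA(4np)\big)$, and \eqref{eq:LSS4} follows from $H\le\log\big(2\SA(2n)\big)$, which holds because
$N\le2n$.
\end{proof}

For small $p$, each of the three terms of order $n^{-1/2}$ in \eqref{eq:LSS3} is reduced by a factor of about $\sqrt2$
or more. As an illustration, take the example of \citet[Section~5]{LSS2022}, a class of half-lines with $\SA(k)=k+1$,
$V_\A=1$, $p=10^{-3}$ and $\delta=10^{-2}$. For $n=10^6$, the right-hand sides of \eqref{eq:LSS1}, \eqref{eq:LSS2},
\eqref{eq:LSS3} and \eqref{eq:LSS4} are approximately $0.390p$, $0.399p$, $0.299p$ and $0.416p$.
Theorem~\ref{thm:main}, with the second replacement for $H$, gives approximately $0.204p$.

\end{document}
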